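# A short proof of strong stationarity for control-constrained optimal control of the obstacle problem

Claude

*Autonomous unpublished manuscript*

We study the distributed, $L^2$-regularized optimal control of the obstacle problem with an upper obstacle and control bounds in $H^1(\Omega)$. We prove that a local minimizer is strongly stationary if, quasi-everywhere on the biactive set, the upper control bound is non-negative and the lower one is inactive. Wachsmuth proved this in 2014 under two more hypotheses: the optimal control lies in $H_0^1(\Omega)$ and vanishes on the strictly active set. Our proof needs neither. It applies one separation lemma twice, and it uses no differentiability of the control-to-state map, no regularization of the obstacle problem, and no constraint qualification.

## 1. Introduction

This note concerns the optimal control problem

$$
\begin{aligned}
\text{Minimize}\quad & j(y)+\frac{\alpha}{2}\|u\|_{L^2(\Omega)}^2\\
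\text{over}\quad & (y,u,\xi)\in H_0^1(\Omega)\times L^2(\Omega)\times H^{-1}(\Omega)\\
\text{subject to}\quad & \mathcal A y=u-\xi+f,\qquad 0\ge y-\psi\perp\xi\ge0,\qquad u_a\le u\le u_b\ \text{ a.e. in }\Omega.
\end{aligned}
\tag{P}
$$

The data are those of Wachsmuth [2014]. The set $\Omega\subset\mathbb R^n$ is open and bounded, $j:H_0^1(\Omega)\to\mathbb R$ is Fréchet differentiable, $\alpha>0$, and $f\in H^{-1}(\Omega)$. The operator $\mathcal A:H_0^1(\Omega)\to H^{-1}(\Omega)$ is linear and bounded, and $\langle\mathcal Av,v\rangle\ge c\|v\|^2$ for some $c>0$ and all $v$. We assume $\psi,u_a,u_b\in H^1(\Omega)$ and $\min\{\psi,0\}\in H_0^1(\Omega)$. The choices $u_a\equiv-\infty$ and $u_b\equiv+\infty$ are also allowed. With $K:=\{v\in H_0^1(\Omega):v\le\psi\text{ a.e.}\}$, the complementarity constraint means

$$
y\in K,\qquad \langle\xi,v-y\rangle\le0\quad\text{for all }v\in K. \tag{1.1}
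$$

A pair $(y,\xi)$ satisfying (1.1) will be called *complementary*.

Without control bounds, local minimizers are strongly stationary by the work of Mignot [1976] and Mignot and Puel [1984]. The case with bounds is the subject of [Wachsmuth, 2014, Thm. 5.2]. The proof there linearizes (P) by means of Mignot's differentiability theorem and closes the cone of control directions in $H^{-1}(\Omega)$. It finds the sign of the optimal control by a calculation with polar cones. It then moves the linearized problem to a subspace of $H_0^1(\Omega)$, where the constraint qualification of Robinson, Zowe and Kurcyusz can be verified for an auxiliary problem.

The later treatments known to us rest on that proof. In [Christof and Wachsmuth, 2019, Thm. 2.8], the regularity of the control is deduced from the weak stationarity result [Wachsmuth, 2016, Lem. 4.4] and a projection formula, and the theorem of 2014 is then invoked. Alphonse et al. [2020, Sec. 5.5] adapt the original argument to quasi-variational inequalities.

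Our aim is a shorter proof of this theorem. We show that a local minimizer with control $\bar u$ is strongly stationary whenever $u_b\ge0$ and $\bar u>u_a$ hold quasi-everywhere (q.e.) on the biactive set, see Theorem 5.1. The two further hypotheses of Wachsmuth [2014], that $\bar u\in H_0^1(\Omega)$ and that $\bar u=0$ q.e. on the strictly active set, are not needed. The role of the second one was left open there.

The plan of the proof is taken from Wachsmuth [2014]: one restriction of the problem gives the sign of $\bar u$, a second gives the multipliers, and the gradient equation passes the sign to the adjoint state. The simplification is that both restrictions are handled by the same elementary lemma, directly for (P). Coercivity alone produces an adjoint state for every convex product set of complementary pairs through the minimizer.

This lemma is an instance of the classical passage from an error bound to an exact penalty and then to multipliers, see [Clarke, 1983, Prop. 2.4.3] and, for equilibrium constraints, Luo et al. [1996]. Multipliers for convex pieces of a complementarity constraint also appear in Flegel and Kanzow [2005] and Harder [2021]. In Lebesgue spaces they can fail to exist, see [Harder and Wachsmuth, 2021, Ex. 4.8].

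Section 2 collects the standard facts on capacities that we use. The lemma is proved in Section 3 and applied in Sections 4 and 5.

### Notation

We write $\langle\cdot,\cdot\rangle$ for the pairing of $H^{-1}(\Omega)$ and $H_0^1(\Omega)$, and $(\cdot,\cdot)$ for the inner product of $L^2(\Omega)$. The symbol $\|\cdot\|$ denotes the norm $\|\nabla\cdot\|_{L^2}$ of $H_0^1(\Omega)$ or its dual norm. We put $v^\pm:=\max\{\pm v,0\}$ and

$$
U_{\rm ad}:=\{u\in L^2(\Omega):u_a\le u\le u_b\text{ a.e.}\}.
$$

The tangent cone $\mathcal T_K(y)$ is the closure of $\bigcup_{t>0}t\,(K-y)$. The polar $C^\circ$ of a cone $C$ consists of the dual elements that are non-positive on $C$, and $\xi^\perp$ is the kernel of $\xi$. For $y\in K$, the pair $(y,\xi)$ is thus complementary if and only if $\xi\in\mathcal T_K(y)^\circ$.

### Strong stationarity

From now on, $(\bar y,\bar u,\bar\xi)$ is a fixed local minimizer of (P). It is *strongly stationary* if there is $(p,\mu,\nu)\in H_0^1(\Omega)\times H^{-1}(\Omega)\times L^2(\Omega)$ with

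$$\mathcal A^\star p+j'(\bar y)+\mu=0, \tag{1.2a}$$
$$\alpha\bar u-p+\nu=0, \tag{1.2b}$$
$$-p\in\mathcal T_K(\bar y)\cap\bar\xi^\perp, \tag{1.2c}$$
$$\mu\in\big(\mathcal T_K(\bar y)\cap\bar\xi^\perp\big)^\circ, \tag{1.2d}$$
$$(\nu,u-\bar u)\le0\quad\text{for all }u\in U_{\rm ad}. \tag{1.2e}$$

## 2. Tools from capacity theory

The capacity of $E\subset\Omega$ is the infimum of $\|v\|^2$ over all $v\in H_0^1(\Omega)$ with $v\ge1$ a.e. near $E$. A statement holds q.e. if it fails only on a set of capacity zero. Each function in $H^1(\Omega)$ has a quasi-continuous Borel representative, unique q.e., which we always use. Sums, maxima and minima of such representatives are again quasi-continuous. We need three textbook facts, see [Delfour and Zolésio, 2001, Ch. 8, Sec. 6] and [Bonnans and Shapiro, 2000, Lem. 6.49, Lem. 6.52, pp. 564–565].

- **(C1)** An inequality between functions in $H^1(\Omega)$ that holds a.e. in $\Omega$ holds q.e. in $\Omega$.
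- **(C2)** A convergent sequence in $H_0^1(\Omega)$ has a subsequence that converges q.e. to its limit.
- **(C3)** A non-negative $\xi\in H^{-1}(\Omega)$ is a Radon measure for which sets of capacity zero are null sets. Every $v\in H_0^1(\Omega)$ is $\xi$-integrable, and $\langle\xi,v\rangle=\int_\Omega v\,\mathrm d\xi$.

Let $A:=\{\bar y=\psi\}$ be the active set. The next lemma is classical, see [Mignot, 1976, Lem. 3.2] and [Bonnans and Shapiro, 2000, Thm. 6.57]. We include its proof for completeness.

**Lemma 2.1.** Every $\xi\in\mathcal T_K(\bar y)^\circ$ is non-negative and satisfies $\xi(\Omega\setminus A)=0$. Moreover,

$$
\mathcal T_K(\bar y)=\{v\in H_0^1(\Omega):v\le0\text{ q.e. on }A\}. \tag{2.1}
$$

*Proof.* Let $\xi\in\mathcal T_K(\bar y)^\circ$. Since $\bar y-v\in K$ for all $v\ge0$ in $H_0^1(\Omega)$, the functional $\xi$ is non-negative. For $0\le\varphi\in C_c^\infty(\Omega)$, the function $w:=\min\{\varphi,\psi-\bar y\}\ge0$ belongs to $H_0^1(\Omega)$, and $\bar y+w\in K$. Hence $\int w\,\mathrm d\xi\le0$, which gives $\xi(\{\varphi>0\}\setminus A)=0$. Countably many sets $\{\varphi>0\}$ cover $\Omega$, so $\xi(\Omega\setminus A)=0$.

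The inclusion "$\subset$" in (2.1) follows from (C1) and (C2). Conversely, if $v\le0$ q.e. on $A$, then $\langle\xi,v\rangle=\int_Av\,\mathrm d\xi\le0$ for all $\xi\in\mathcal T_K(\bar y)^\circ$. The bipolar theorem gives $v\in\mathcal T_K(\bar y)$. ∎

In particular, $\bar\xi$ is a measure concentrated on $A$. The *strictly active set* is a set $\tilde A_s\subset A$ such that, for $v\in H_0^1(\Omega)$,

$$
v=0\quad\bar\xi\text{-a.e.}\qquad\Longleftrightarrow\qquad v=0\quad\text{q.e. on }\tilde A_s, \tag{2.2}
$$

and the *biactive set* is $\tilde B:=A\setminus\tilde A_s$. These are the sets of Wachsmuth [2014], where $\tilde A_s$ is obtained from [Stollmann, 1993, Thm. 1]. They serve only to state the hypothesis. Our arguments are valid for any $\tilde A_s\subset A$ for which "$\Rightarrow$" holds in (2.2).

## 3. Multipliers for convex restrictions

Since $\mathcal A$ is coercive and $K$ is non-empty, closed and convex, every $u\in U_{\rm ad}$ determines a unique feasible point $(y_u,u,\xi_u)$ of (P), see [Kinderlehrer and Stampacchia, 1980, Thm. II.2.1]. If $(y,\xi)$ is any complementary pair, then $\langle\xi-\xi_u,y-y_u\rangle\ge0$ by (1.1). Consequently,

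$$
c\,\|y-y_u\|^2\le\langle\mathcal A(y-y_u)+\xi-\xi_u,\;y-y_u\rangle=\langle\mathcal Ay+\xi-u-f,\;y-y_u\rangle,
$$

and we obtain the error bound

$$
\|y-y_u\|\le c^{-1}\,\|\mathcal Ay+\xi-u-f\|. \tag{3.1}
$$

**Lemma 3.1.** Let $Y\subset H_0^1(\Omega)$ and $\Xi\subset H^{-1}(\Omega)$ be convex sets with $\bar y\in Y$ and $\bar\xi\in\Xi$. Suppose that every pair in $Y\times\Xi$ is complementary. Then there is $p\in H_0^1(\Omega)$ such that

$$\langle\mathcal A^\star p+j'(\bar y),y-\bar y\rangle\ge0\quad\text{for all }y\in Y, \tag{3.2a}$$
$$\langle\xi-\bar\xi,p\rangle\ge0\quad\text{for all }\xi\in\Xi, \tag{3.2b}$$
$$(\alpha\bar u-p,u-\bar u)\ge0\quad\text{for all }u\in U_{\rm ad}. \tag{3.2c}$$

*Proof.* For $d=(z,\eta,h)$ in the convex set $D:=(Y-\bar y)\times(\Xi-\bar\xi)\times(U_{\rm ad}-\bar u)$, define

$$
r(d):=\mathcal Az+\eta-h,\qquad \ell(d):=\langle j'(\bar y),z\rangle+\alpha\,(\bar u,h).
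$$

Fix $d\in D$. For $t\in(0,1]$, the pair $(\bar y+tz,\bar\xi+t\eta)$ is complementary and the control $u_t:=\bar u+th$ is admissible. By (3.1), the feasible point $(y_t,u_t,\xi_t)$ belonging to $u_t$ satisfies

$$
\|y_t-\bar y-tz\|\le t\,c^{-1}\|r(d)\|.
$$

Thus $\|y_t-\bar y\|=O(t)$, and $(y_t,u_t,\xi_t)\to(\bar y,\bar u,\bar\xi)$ as $t\searrow0$. With $M:=\|j'(\bar y)\|/c$, local optimality gives for small $t$

$$
0\le j(y_t)-j(\bar y)+\frac\alpha2\big(\|u_t\|_{L^2}^2-\|\bar u\|_{L^2}^2\big)\le t\,\big(\ell(d)+M\|r(d)\|\big)+o(t).
$$

Hence $\ell(d)+M\|r(d)\|\ge0$ for all $d\in D$. In other words, the convex set $C:=\{(r(d),\ell(d)):d\in D\}$ does not meet the open convex cone

$$
O:=\{(\rho,s)\in H^{-1}(\Omega)\times\mathbb R:s+M\|\rho\|<0\}.
$$

Note that $0\in C\cap\overline O$. By the separation theorem, there is $(p,\lambda)\in H_0^1(\Omega)\times\mathbb R$ such that $\langle\rho,p\rangle+\lambda s$ is negative on $O$ and non-negative on $C$. Since $(0,-1)\in O$, we have $\lambda>0$, and we scale to $\lambda=1$. Then

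$$
\ell(d)+\langle r(d),p\rangle\ge0\quad\text{for all }d\in D.
$$

Setting two of the three components of $d$ to zero yields (3.2). ∎

Condition (3.2c) says that $\bar u$ is the $L^2(\Omega)$-projection of $p/\alpha$ onto $U_{\rm ad}$, that is,

$$
\bar u=\max\big\{u_a,\min\{u_b,p/\alpha\}\big\}. \tag{3.3}
$$

The right-hand side lies in $H^1(\Omega)$. Therefore $\bar u\in H^1(\Omega)$, and (3.3) holds q.e. in $\Omega$ by (C1).

## 4. Regularity and sign of the optimal control

In the first application of Lemma 3.1, the state is kept fixed.

**Lemma 4.1.** We have $\bar u\in H^1(\Omega)$ and $\bar u\ge\min\{u_b,0\}$ q.e. on $A$.

*Proof.* Apply Lemma 3.1 with $Y=\{\bar y\}$ and $\Xi=\mathcal T_K(\bar y)^\circ$, and call the resulting multiplier $q$. As $\bar\xi+\Xi\subset\Xi$, (3.2b) gives $\langle\xi,q\rangle\ge0$ for all $\xi\in\mathcal T_K(\bar y)^\circ$. The bipolar theorem and (2.1) show that $q\ge0$ q.e. on $A$. Both claims now follow from (3.3) with $q$ in place of $p$. ∎

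## 5. Strong stationarity

By Lemma 4.1, the set $A_a:=\{\bar u=u_a\}$ is well defined up to capacity zero. We assume

$$u_b\ge0\quad\text{q.e. on }\tilde B, \tag{5.1a}$$
$$\operatorname{cap}(A_a\cap\tilde B)=0. \tag{5.1b}$$

In the second application of Lemma 3.1, we choose

$$
Y:=\{y\in K:y=\psi\ \ \bar\xi\text{-a.e.}\},\qquad \Xi:=\{\theta\bar\xi:\ \theta:\Omega\to[0,2]\text{ Borel}\}.
$$

Here $\theta\bar\xi$ is the functional $v\mapsto\int v\,\theta\,\mathrm d\bar\xi$. It lies in $H^{-1}(\Omega)$ because $\int|v|\,\mathrm d\bar\xi\le\|\bar\xi\|\,\|v\|$. Both sets are convex, $\bar\xi\in\Xi$, and $\bar y\in Y$ by Lemma 2.1. Every pair in $Y\times\Xi$ is complementary, since

$$
\langle\theta\bar\xi,v-y\rangle=\int_\Omega(v-\psi)\,\theta\,\mathrm d\bar\xi\le0\quad\text{for all }y\in Y,\ v\in K.
$$

Let $p$ be given by Lemma 3.1, and set

$$
\mu:=-\mathcal A^\star p-j'(\bar y),\qquad \nu:=p-\alpha\bar u.
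$$

Then (1.2a) and (1.2b) hold by definition, and (1.2e) is (3.2c). Two conditions remain.

*Proof of (1.2c).* With $\theta=1-\operatorname{sign}p$, inequality (3.2b) reads $-\int|p|\,\mathrm d\bar\xi\ge0$. Hence $p=0$ $\bar\xi$-a.e. This gives $p\in\bar\xi^\perp$ and, by (2.2), $p=0$ q.e. on $\tilde A_s$.

On $\tilde B$ we have $\bar u\ne u_a$ q.e. by (5.1b), so (3.3) reduces there to $\bar u=\min\{u_b,p/\alpha\}$. Together with Lemma 4.1 and (5.1a), this yields

$$
p\ge\alpha\bar u\ge\alpha\min\{u_b,0\}=0\quad\text{q.e. on }\tilde B.
$$

Thus $p\ge0$ q.e. on $A$, and $-p\in\mathcal T_K(\bar y)$ by (2.1).

*Proof of (1.2d).* By (3.2a), $\mu$ is non-positive on $Y-\bar y$. We extend this by truncation, as in the proofs of polyhedricity by Mignot [1976] and Haraux [1977].

Let $v\in\mathcal T_K(\bar y)\cap\bar\xi^\perp$. By Lemma 2.1, $v\le0$ $\bar\xi$-a.e. Since $\int v\,\mathrm d\bar\xi=0$, it follows that $v=0$ $\bar\xi$-a.e. Therefore $\bar y-v^-\in Y$, and $\langle\mu,-v^-\rangle\le0$.

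Next, write $v=\lim v_k$ with $v_k=t_k(y_k-\bar y)$, $t_k>0$ and $y_k\in K$. The function $\bar y+v_k^+/t_k=\max\{y_k,\bar y\}$ lies between $\bar y$ and $\psi$, so it belongs to $Y$. Hence $\langle\mu,v_k^+\rangle\le0$. The sequence $(v_k^+)$ is bounded in $H_0^1(\Omega)$ and tends to $v^+$ in $L^2(\Omega)$, so it converges weakly to $v^+$ in $H_0^1(\Omega)$. This gives $\langle\mu,v^+\rangle\le0$. Adding the two inequalities, we obtain $\langle\mu,v\rangle\le0$.

This establishes the main result.

**Theorem 5.1.** Let $(\bar y,\bar u,\bar\xi)$ be a local minimizer of (P). Then $\bar u\in H^1(\Omega)$. If (5.1) holds, there is $(p,\mu,\nu)\in H_0^1(\Omega)\times H^{-1}(\Omega)\times H^1(\Omega)$ satisfying the strong stationarity system (1.2). If in addition $\bar u\in H_0^1(\Omega)$, then $\nu=p-\alpha\bar u\in H_0^1(\Omega)$.

Theorem 5.1 contains [Wachsmuth, 2014, Thm. 5.2], whose hypotheses are (5.1), $\bar u\in H_0^1(\Omega)$, and $\bar u=0$ q.e. on $\tilde A_s$. We also recover the criterion of [Wachsmuth, 2014, Lem. 5.3], which involves only the data.

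**Corollary 5.2.** If $u_a<0\le u_b$ q.e. in $\Omega$, then every local minimizer of (P) is strongly stationary.

*Proof.* Condition (5.1a) is immediate. Lemma 4.1 gives $\bar u\ge0>u_a$ q.e. on $A$, which implies (5.1b). ∎

We close with two comments on the hypotheses. First, (3.3) and $p=0$ q.e. on $\tilde A_s$ show that $\bar u=\max\{u_a,\min\{u_b,0\}\}$ q.e. on $\tilde A_s$. The discarded condition $\bar u=0$ on $\tilde A_s$ therefore amounts to $u_a\le0\le u_b$ q.e. on $\tilde A_s$, whereas Theorem 5.1 imposes no sign on the bounds outside the biactive set. Second, neither part of (5.1) can be omitted. Strong stationarity fails in both examples of [Wachsmuth, 2014, Sec. 6]; the first violates only (5.1b), and the second only (5.1a).
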